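\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mag}{\operatorname{Mag}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\lelog}{\le_{\log}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{The Efficiency of Das--Dennis Grids:\\ A Limit Shared by All Measures of Dominated Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

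\begin{document}
\maketitle

\begin{abstract}
Experiments with the \emph{magnitude} indicator suggest that it favors complete Das--Dennis grids on the simplex front. We determine how far such a preference can be pushed by any indicator that evaluates the dominated set with a fixed finite measure. This class includes magnitude, weighted hypervolume and the Tchebycheff $R_2$ indicators, and the measure may be singular or atomic.

With at least three objectives, every such indicator has infinitely many grid levels at which a set with at most $243/256+o(1)$ times as many points is at least as good as the grid. For three objectives the constant $243/256$ is best possible, and an explicit strictly Pareto-compliant modification of magnitude attains it. For magnitude itself the three-objective constant is $25/1323$, which is below two percent. For $d+1$ objectives, letting first the level and then $d$ tend to infinity, the best possible constant is asymptotic to $e^{1/6-\gamma}\sqrt{2\pi d}\,(2/e)^d$, where $\gamma$ is Euler's constant. In particular, with three or more objectives no strictly Pareto-compliant indicator in this class makes all sufficiently fine Das--Dennis grids optimal.
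\end{abstract}

\section{Introduction}

The simplex lattices of Das and Dennis~\cite{DasDennis} are the usual model of a well-distributed approximation to a linear Pareto front. It is therefore natural to look for a Pareto-compliant indicator that selects them. For two objectives, hypervolume with a suitable reference point does so~\cite{Brockhoff}. For three objectives, Shang et al.~\cite{Shang} showed that the grids are not always hypervolume-optimal, although they are locally optimal under $(\mu+1)$ selection with a reference point adapted to the grid. Tanabe and Ishibuchi~\cite{Tanabe} studied nine indicators numerically and found that uniform sets are often not optimal.

Emmerich~\cite{Emmerich} recently proposed a new candidate, the $\ell_1$ magnitude of the dominated set. It adds the measures of all coordinate shadows to the dominated volume and thereby rewards boundary points. In his experiments, gradient ascent for hypervolume leaves a Das--Dennis grid, whereas gradient ascent for magnitude stays there. He conjectures that the three-objective grids are stationary under one-point moves, and suggests that they have a distinguished role for magnitude. We ask how good the grids can be globally, for magnitude or for any other way of weighting the dominated set.

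\begin{example}[Ten points in three objectives]
The grid of level $3$ has nine boundary points and the centroid. Its magnitude is $11/4+1/216$~\cite{Emmerich}. Delete the centroid, and divide one edge of the simplex into four equal parts instead of three. The volume term $1/216$ disappears, while one shadow area, which has weight $1/4$, grows from $1/3$ to $3/8$. The new ten-point set has the larger magnitude $11/4+1/96$.
\end{example}

This comparison is reversed by giving the volume more weight. One could also let the weight depend on the location, or place atoms at the rational points of the front, where the grids lie. We show that no such adjustment works for all levels, and we find the best that an adjustment can achieve.

We maximize $m=d+1\ge3$ objectives with the origin as anchor point. Put
\[
T=\Bigl\{y\in[0,\infty)^m:\sum_i y_i\le1\Bigr\},\qquad
\Delta_d=\Bigl\{y\in T:\sum_i y_i=1\Bigr\},\qquad
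G_H=\Delta_d\cap H^{-1}\Z^m .
\]
Thus $G_H$ is the grid of level $H$, and $|G_H|=\binom{H+d}{d}\sim H^d/d!$. The dominated set of a finite set $P\subseteq T$ is $D(P)=\bigcup_{p\in P}[0,p]$. We abbreviate $\Mag(D(P))$ to $\Mag(P)$.

\begin{definition}
A \emph{measure indicator} is a map $I(P)=\nu(D(P))$, where $\nu$ is a finite Borel measure on $T$. The \emph{efficiency} of the grids for $I$ is given by
\[
\eff_H(I)=\frac{\min\{|P|:P\subseteq\Delta_d,\ I(P)\ge I(G_H)\}}{|G_H|},
\qquad
\eff(I)=\liminf_{H\to\infty}\eff_H(I).
\]
\end{definition}

Our extremal example adds to magnitude a volume term concentrated near the front:
\begin{equation}\label{eq:star}
I_*(P)=\Mag(P)+\int_{D(P)}w\Bigl(1-\sum_i y_i\Bigr)\,dy,
\qquad w(s)=\frac1{s\log^2(e/s)} .
\end{equation}
Since $\int_0^1w=1$, this is a measure indicator. It inherits strict Pareto compliance from magnitude~\cite{Emmerich}.

\begin{theorem}[Efficiency of Das--Dennis grids]\label{thm:main}
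Let $m=d+1\ge3$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Every measure indicator satisfies $\eff(I)\le(243/256)^{\lfloor d/2\rfloor}$.
\item For $m=3$ this bound is attained: $\eff(I_*)=243/256$.
\item For $m=3$ one has $\lim_{H\to\infty}\eff_H(\Mag)=25/1323$.
\item As $d\to\infty$, both $\eff(I_*)$ and the supremum of $\eff(I)$ over all measure indicators equal
\[
(1+o(1))\,e^{1/6-\gamma}\sqrt{2\pi d}\,\Bigl(\frac2e\Bigr)^d .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[No measure selects all fine grids]
Let $m\ge3$ and let $I$ be a strictly Pareto-compliant measure indicator. For infinitely many $H$, the grid $G_H$ does not maximize $I$ among the subsets of $\Delta_d$ of cardinality $|G_H|$.
\end{corollary}

\begin{proof}
By part (a), infinitely many grids are matched by a smaller set. Adding further points of the front to that set strictly increases $I$.
\end{proof}

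\paragraph{Contributions.}
The studies~\cite{Shang,Tanabe,Emmerich} examine particular indicators. Passing to all measures, with sharp constants, takes three steps.
\begin{enumerate}[leftmargin=2em]
\item We prove a comparison theorem that does not involve the measure. It constructs smaller random sets that dominate \emph{each} point of $T$ at least as often as the grids do, when level $H$ is given weight $1/H$.
\item We show that the same logarithmic average governs $I_*$. This turns bounds for partial coverings by simplices into lower bounds on the size of every set that matches a grid.
\item We prove matching covering bounds and constructions, exactly for $d=2$ and asymptotically for $d\to\infty$.
\end{enumerate}
The planar lattice that we use is classical. It gives the thinnest lattice covering by triangles~\cite{Fary}, and its L-shaped tile appears in the work of Wong and Coppersmith~\cite{WC} on double-loop networks. Other borrowed tools are credited where they enter.

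Section~2 introduces depth coordinates and periodic patterns. Section~3 proves the comparison theorem, and Section~4 proves the lower bound for $I_*$. Section~5 treats three objectives and Section~6 treats higher dimensions. Section~7 examines the restrictions in the theorem, and Section~8 concludes.

\section{Preliminaries on measure indicators and depth}

We first list the indicators that are covered, and then express dominance on the simplex as a covering problem in $\R^d$. For a vector $u$, we write $|u|$ for its $\ell_1$ norm and $u_+$ for its coordinatewise positive part.

\myparagraph{Examples of measure indicators}

The projection formula of~\cite{Emmerich} reads
\[
\Mag(P)=\sum_{S\subseteq\{1,\dots,m\}}2^{-|S|}\lambda_{|S|}(\pi_SD(P)),
\]
where $\pi_S$ is a coordinate projection and $\lambda_k$ is Lebesgue measure. The shadows of a dominated set coincide with its sections through the origin. Hence magnitude is the measure indicator of $\nu_{\Mag}=(\delta_0+\frac12\lambda_1)^{\otimes m}$, a representation also used in~\cite{EmmerichPermanent}. Weighted hypervolumes~\cite{ZBT} with integrable weights are measure indicators by definition.

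For a weight vector $\omega$ and an ideal point $z\ge(1,\dots,1)$, the best Tchebycheff loss $\min_{p\in P}\max_i\omega_i(z_i-p_i)$ is at most $\tau>0$ exactly when $P$ dominates the point with coordinates $(z_i-\tau/\omega_i)_+$. Integrating over $\tau$ and $\omega$ shows that the finite and integral $R_2$ indicators are measure indicators, up to sign and an additive constant. See also~\cite{EmmerichR2}. An axiomatic treatment of continuous, additive, Pareto-compliant indicators is given in~\cite{Axioms}. We do not assume continuity.

\myparagraph{Depth coordinates}

Describe $y\in\R^m$ by $x=(y_1,\dots,y_d)$ and its \emph{depth} $s=1-\sum_i y_i$. This change of variables preserves volume. We identify points of depth zero with their first $d$ coordinates. Such a point $q$ weakly dominates $y=(x,s)$ exactly when $q\ge x$ and $|q-x|\le s$. For a locally finite set $\Lambda\subseteq\R^d$, define
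\[
r_\Lambda(x)=\min\{|q-x|:q\in\Lambda,\ q\ge x\},\qquad \min\emptyset=\infty .
\]
A point of depth zero that dominates a point of $T$ lies in $\Delta_d$. Therefore, for $y=(x,s)\in T$,
\begin{equation}\label{eq:dom}
y\in D(\Delta_d\cap H^{-1}\Lambda)\iff r_\Lambda(Hx)\le Hs .
\end{equation}
The grids correspond to $\Lambda=\Z^d$, for which $r_{\Z^d}(x)$ is the sum of the fractional parts of $-x_1,\dots,-x_d$. With independent uniform variables $U_i$ on $[0,1]$, put
\[
X=U_1+\dots+U_d,\qquad A(t)=\Pr(X\le t),\qquad \kappa_d=d!\,\exp(-d\,\E\log X).
\]
Note that $A(t)\le\min\{t,t^d/d!\}$, and that $G_H$ dominates every point of $T$ of depth at least $d/H$.

\myparagraph{Patterns and a logarithmic order}

\begin{definition}
Fix a full-rank lattice $\Gamma\subset\R^d$ and an integer $n\ge1$. A \emph{pattern} of density $\rho=n/\det\Gamma$ is a possibly random union of $n$ cosets of $\Gamma$, translated by an independent vector that is uniform modulo $\Gamma$. The \emph{depth variable} of a pattern $\Lambda$ is $Y=r_\Lambda(0)$.
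\end{definition}

For every $x$, the variable $r_\Lambda(x)$ has the same law as $Y$. Counting periods gives $|\Delta_d\cap H^{-1}\Lambda|\le(\rho+o(1))|G_H|$, uniformly over all realizations.

For bounded positive random variables, write $Y\lelog Y'$ if
\[
\E\log_+(Y/a)\le\E\log_+(Y'/a)\qquad\text{for all }a>0,
\]
where $\log_+=\max\{\log,0\}$. This is the increasing convex order of the logarithms. If $Y$ has distribution function $B$, then $\E\log_+(Y/a)=\int_a^\infty(1-B(t))\,dt/t$.

\section{Comparison by averaging over the levels}

A single grid is optimal for the counting measure on its own points, so a bound for all measures has to use many levels at once. The next theorem does this. Throughout this section, $C$ denotes constants that depend only on $d$.

\begin{theorem}[Comparison theorem]\label{thm:compare}
Let $d\ge2$. If some pattern of density $\rho$ has depth variable $Y\lelog X$, then $\eff(I)\le\rho$ for every measure indicator $I$.
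\end{theorem}

For most $x$, the multiples $Hx$ are well distributed modulo $\Z^d$, and the grids then behave like randomly translated grids. The remaining $x$ lie close to rational hyperplanes, and few extra points suffice to protect them. This is the familiar division into minor and major arcs. We write $\|\cdot\|$ for the distance to the nearest integer.

\begin{lemma}[Equidistribution over consecutive levels]\label{lem:equi}
Let $K\ge1$ and $\eta>0$. Suppose that $\|k\cdot x\|\ge\eta$ for all $k\in\Z^d$ with $0<|k|_\infty\le K$. Then, for every finite nonempty set $J$ of consecutive integers and every $t\ge0$,
\[
\frac{\#\{H\in J:r_{\Z^d}(Hx)\le t\}}{|J|}
\le A(t)+C\Bigl(\frac1K+\frac{K^d}{|J|\,\eta}\Bigr)^{1/d}.
\]
\end{lemma}

\begin{proof}
By the Erd\H{o}s--Tur\'an--Koksma inequality~\cite[Theorem~1.21]{DT}, the box discrepancy $\mathcal D$ of the points $-Hx \bmod \Z^d$, $H\in J$, satisfies
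\[
\mathcal D\le C\biggl(\frac1K+\sum_{0<|k|_\infty\le K}\frac1{|J|}\Bigl|\sum_{H\in J}e^{2\pi iH\,k\cdot x}\Bigr|\biggr).
\]
Each geometric sum has modulus at most $1/(2\eta)$. The discrepancy with respect to convex subsets of the unit cube is at most $C\mathcal D^{1/d}$~\cite[Chapter~2, Theorem~1.6]{KN}. Apply this to $\{u\in[0,1)^d:|u|\le t\}$, which has volume $A(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
\emph{Step 1: a strict margin.}
Fix $\theta\in(0,1)$. The pattern $\theta\Lambda$ has density $\theta^{-d}\rho$ and depth variable $\theta Y$. Let $B$ be the distribution function of $\theta Y$, and put $R=\theta d$. Taking $a=d$ in the hypothesis gives $Y\le d$ almost surely, so $B(R)=1$. For $0<a\le R$, the hypothesis at $a/\theta$ gives
\begin{equation}\label{eq:margin}
\begin{aligned}
\int_a^\infty(B-A)\frac{dt}t
&\ge\E\log_+\frac Xa-\E\log_+\frac{\theta X}a\\
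&=\int_a^{a/\theta}(1-A)\frac{dt}t
\ge\int_R^d(1-A)\frac{dt}t=:c_0>0 .
\end{aligned}
\end{equation}
The last comparison holds because $1-A$ is nonincreasing and the two intervals have equal logarithmic length.

\medskip\noindent\emph{Step 2: the competing sets.}
Divide the levels into blocks $J_j=\{j^2,\dots,(j+1)^2-1\}$, and put $K_j=j^{1/(4d)}$. Call $x\in\R^d$ \emph{$j$-resonant} if $\|k\cdot x\|\le j^{-1/2}$ for some $k\in\Z^d$ with $0<|k|_\infty\le K_j$. For $H\in J_j$, let $Q_H$ consist of the $q\in G_H$ with $|q-x|\le d/H$ for some $j$-resonant $x$. Define
\[
P_H=(\Delta_d\cap H^{-1}\theta\Lambda)\ \cup\ Q_H\ \cup\bigcup_{1\le l\le\sqrt H}G_l .
\]
The last union has $O(H^{(d+1)/2})=o(H^d)$ points.

To count $Q_H$, consider the disjoint cubes $q+[0,1/H)^d\subseteq[0,2]^d$ with $q\in Q_H$. Every point $x'$ of such a cube satisfies
\[
\|k\cdot x'\|\le j^{-1/2}+2dK_j/H\le(2d+1)j^{-1/2}
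\]
for one of $O(j^{1/4})$ nonzero integer vectors $k$. For each $k$, this condition defines a subset of $[0,2]^d$ of volume $O(j^{-1/2})$. Hence $|Q_H|=O(j^{-1/4}H^d)$, and in every realization
\begin{equation}\label{eq:size}
|P_H|\le(\theta^{-d}\rho+o(1))\,|G_H| .
\end{equation}

Fix $y=(x,s)\in T$, and put $g_H=\1[y\in D(G_H)]$ and $b_H=\Pr(y\in D(P_H))$. We use two facts.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item By \eqref{eq:dom}, $b_H\ge B(Hs)$. In particular, $b_H=1$ if $Hs\ge R$.
\item If $x$ is $j$-resonant, then $b_H\ge g_H$ for all $H\in J_j$. For $Hs\ge R$ this follows from (i). For $Hs<R$, every grid point that dominates $y$ belongs to $Q_H$.
\end{enumerate}

\medskip\noindent\emph{Step 3: a bound on the losses.}
Put $c=1/(4d^2)$. For every $j\ge1$,
\[
\sum_{H\in J_j}\frac{(g_H-b_H)_+}H\le\frac3j\bigl(4j^2s+Cj^{-c}\bigr).
\]
Indeed, the left side vanishes by (ii) if $x$ is $j$-resonant. Otherwise, apply Lemma~\ref{lem:equi} with $K=K_j$, $\eta=j^{-1/2}$ and $t=4j^2s$, and use $A(t)\le t$ and $|J_j|/j^2\le3/j$. Summation gives, for every integer $N\ge1$ and every $\delta>0$,
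\begin{equation}\label{eq:loss}
\sum_{j\ge N,\ j^2s\le\delta}\ \sum_{H\in J_j}\frac{(g_H-b_H)_+}H\le12\delta+CN^{-c}.
\end{equation}
Blocks with $j^2s>d$ have no losses, by (i). Thus $\sum_H(g_H-b_H)_+/H$ is bounded uniformly in $y$, and
\[
S_N(y)=\sum_{H\ge N^2}\frac{b_H-g_H}H
\]
is well defined in $(-\infty,\infty]$.

\medskip\noindent\emph{Step 4: for all large $N$, one has $S_N(y)\ge0$ at every $y\in T$.}
If $N^2s\ge R$, all terms are nonnegative by (i).

Suppose that $s=0$. If $y$ is not a rational point, then all $g_H$ vanish. Otherwise, let $l$ be the least common denominator of its coordinates. Then $g_H=1$ exactly when $l$ divides $H$, while $b_H=1$ for all $H\ge l^2$. Thus $S_N(y)=0$ if $l=1$, and $S_N(y)=\infty$ if $l>1$.

It remains to treat $0<N^2s<R$. Fix $\delta=\min\{R/4,c_0/24\}$ and put $t_j=j^2s$. Let $j_0$ be the least $j\ge N$ with $t_j>\delta$, and let $j_1$ be the largest $j$ with $t_j\le d$. Either $j_0=N$ or $t_{j_0}\le4\delta$. In both cases $t_{j_0}\le R$, and so $j_0\le j_1$.

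If $\|k\cdot x\|\le j_1^{-1/2}$ for some integer vector with $0<|k|_\infty\le K_N$, then $x$ is $j$-resonant for all $N\le j\le j_1$. All terms of $S_N(y)$ are then nonnegative by (i) and (ii).

Otherwise, apply Lemma~\ref{lem:equi} to each block $j_0\le j\le j_1$, with $K=K_N$ and $\eta=j_1^{-1/2}$. Since $j_1\le j\sqrt{d/\delta}$ and $j\ge N$, its error term is at most
\[
\varepsilon_N=C\bigl(N^{-1/(4d)}+(d/\delta)^{1/4}N^{-1/4}\bigr)^{1/d}.
\]
Put $\ell_j=\log(t_{j+1}/t_j)\le2/N$. For $H\in J_j$ we have $1/H=(1+O(1/N))\,\ell_j/|J_j|$. Together with (i), this gives
\[
\sum_{H\in J_j}\frac{b_H-g_H}H\ge\ell_j\Bigl(B(t_j)-A(t_{j+1})-\varepsilon_N-\frac CN\Bigr).
\]
The functions $A$ and $B$ are nondecreasing with values in $[0,1]$, and both equal $1$ beyond $t_{j_1+1}>d$. Comparing the following Riemann sum with its integral and using \eqref{eq:margin}, we obtain
\[
\sum_{j=j_0}^{j_1}\ell_j\bigl(B(t_j)-A(t_{j+1})\bigr)\ge\int_{t_{j_0}}^\infty(B-A)\frac{dt}t-\frac4N\ge c_0-\frac4N .
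\]
Also $\sum_{j=j_0}^{j_1}\ell_j\le\log(4d/\delta)$. The earlier blocks are controlled by \eqref{eq:loss}, and the later blocks have no losses. Hence
\[
S_N(y)\ge c_0-12\delta-\frac4N-\Bigl(\varepsilon_N+\frac CN\Bigr)\log\frac{4d}\delta-CN^{-c}.
\]
The right side does not depend on $y$, and it is positive for all large $N$.

\medskip\noindent\emph{Step 5: integration.}
Let $\nu$ be the measure of $I$. It is finite and the total losses are uniformly bounded, so Tonelli's theorem can be applied separately to gains and losses. For all large $N$, this yields
\[
\sum_{H\ge N^2}\frac{\E\,I(P_H)-I(G_H)}H=\int_TS_N\,d\nu\ge0 .
\]
Some term is therefore nonnegative. For that level $H\ge N^2$, some realization satisfies $I(P_H)\ge I(G_H)$. Since $N$ can be arbitrarily large, \eqref{eq:size} gives $\eff(I)\le\theta^{-d}\rho$. Finally, let $\theta\to1$.
\end{proof}

\section{A lower bound for the modified magnitude}

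We now bound from below the size of any set that matches a grid under $I_*$. Near depth $1/H$, the measure $w(s)\,ds$ is almost a constant multiple of $ds/s$. The indicator $I_*$ therefore performs, at each single level, the logarithmic average of the preceding section.

For a finite set $P\subseteq\Delta_d$, put
\[
v_P(s)=d!\,\lambda_d\{x\in\R^d:r_P(x)\le s\}.
\]
For $s\ge0$, each point of $P$ contributes a simplex of volume $s^d/d!$. All these simplices lie in $\{x:x_i\ge-s,\ \sum_ix_i\le1\}$, so
\begin{equation}\label{eq:trivial}
v_P(s)\le\min\{|P|\,s^d,\ (1+d\,s)^d\}.
\end{equation}

\begin{definition}
A \emph{coverage bound} is a distribution function $\Phi$ on $[0,\infty)$, with $\Phi(u)\le u$ for all $u$ and $\Phi(u)=1$ for large $u$, such that
\[
\limsup_{H\to\infty}\ \sup_{P\subseteq\Delta_d,\ |P|\le\rho|G_H|}v_P(t/H)\le\Phi(\rho t^d/d!)\qquad\text{for all }\rho,t>0 .
\]
\end{definition}

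\begin{proposition}[From coverage to efficiency]\label{prop:lower}
For every coverage bound $\Phi$,
\[
\eff(I_*)\ge\kappa_d\exp\Bigl(\int_0^\infty\log u\,d\Phi(u)\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\rho>0$ be smaller than the right side, and let $W$ have distribution function $\Phi$. Then $(d!\,W/\rho)^{1/d}$ has distribution function $\Phi(\rho t^d/d!)$. By the choice of $\rho$,
\begin{equation}\label{eq:negative}
\int_0^\infty\bigl(\Phi(\rho t^d/d!)-A(t)\bigr)\frac{dt}t=\E\log X-\frac1d\,\E\log\frac{d!\,W}\rho<0 .
\end{equation}
Choose $b\ge d$ such that the integrand vanishes for $t\ge b$. Let $P_H\subseteq\Delta_d$ be arbitrary sets with $|P_H|\le\rho|G_H|$.

At depths above $b/H$, the grid dominates all of $T$. For $t\le b$, the slice of $T$ at depth $t/H$ contains every half-open cell of $H^{-1}\Z^d$ that meets $\{x\ge0:|x|\le1-(b+d)/H\}$. By \eqref{eq:dom}, the grid dominates the fraction $A(t)$ of each such cell. Writing $I^\circ=I_*-\Mag$, we obtain
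\[
d!\,\bigl(I^\circ(P_H)-I^\circ(G_H)\bigr)\le\int_0^b\frac{v_{P_H}(t/H)-(1-O(1/H))A(t)}{t\log^2(eH/t)}\,dt .
\]
The numerator is $O(t^d)$ by \eqref{eq:trivial}. For large $H$, the ratio $\log^2H/\log^2(eH/t)$ is uniformly bounded on $(0,b]$, and it tends to $1$ pointwise. The reverse Fatou lemma and \eqref{eq:negative} give
\[
\limsup_{H\to\infty}\ (\log H)^2\bigl(I^\circ(P_H)-I^\circ(G_H)\bigr)<0 .
\]
On the other hand, $\Mag(P_H)-\Mag(G_H)\le\nu_{\Mag}\{y\in T:s<d/H\}=O(1/H)$. Hence $I_*(P_H)<I_*(G_H)$ for all large $H$. The sets $P_H$ were arbitrary, so $\eff(I_*)\ge\rho$.
\end{proof}

\section{The three-objective simplex}

In this section $d=2$. We show that one lattice supplies both the pattern for Theorem~\ref{thm:compare} and the coverage bound for Proposition~\ref{prop:lower}.

\myparagraph{The L-shaped tile}

Let $\Lambda_0=\{(a,b)\in\Z^2:a\equiv b\pmod 3\}$. The three half-open unit squares with lower corners $(0,0)$, $(1,0)$ and $(0,1)$ form a fundamental domain $L$ of $\Lambda_0$. Let $Y_L=|u|$, where $u$ is uniform on $L$. Its distribution function is
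\[
\beta(t)=\begin{cases}t^2/6,&0\le t\le2,\\ 1-(3-t)^2/3,&2\le t\le3,\\ 1,&t\ge3.\end{cases}
\]
For the grid, $A(t)=t^2/2$ on $[0,1]$ and $A(t)=1-(2-t)^2/2$ on $[1,2]$. Direct integration gives
\begin{equation}\label{eq:moments}
\E Y_L=\frac53,\qquad \E\log Y_L=3\log3-2\log2-\frac32,\qquad \E\log X=2\log2-\frac32 .
\end{equation}
For every $x$ there is exactly one $q\in\Lambda_0$ with $q-x\in L$. A uniform translate of $h\Lambda_0$ is therefore a pattern of density $1/(3h^2)$ whose depth variable is stochastically at most $hY_L$.

\begin{proposition}[A pattern of density $243/256$]\label{prop:tile}
For $h=16/27$ one has $1/(3h^2)=243/256$ and $hY_L\lelog X$.
\end{proposition}

\begin{proof}
Put $\rho=1/(3h^2)=243/256$ and $f(t)=\beta(t/h)-A(t)$. On $(0,1]$ we have $f(t)=(\rho-1)t^2/2<0$. On $[1,2h]$ the function $f$ is convex, and $f(2h)=-1/729$, so it is negative there as well. On $[2h,3h]$ it is concave, since $f''=1-2\rho$, and $f(3h)=2/81$. Beyond $3h$ it equals $1-A\ge0$. Thus $f$ changes sign once, from negative to positive. By \eqref{eq:moments},
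\[
\int_0^\infty f(t)\frac{dt}t=\E\log X-\E\log(hY_L)=4\log2-3\log3-\log h=0 .
\]
It follows that $\int_a^\infty f(t)\,dt/t\ge0$ for every $a>0$, which is the assertion. This last step is the cut criterion of Karlin and Novikoff~\cite{KarlinNovikoff}.
\end{proof}

\myparagraph{A coverage bound for arbitrary point sets}

Januszewski~\cite{Januszewski} proved that every covering of the plane by translates of a triangle has density at least $3/2$, the value given by $\Lambda_0$. We need a version for partial coverings. The proof uses a decomposition into staircases, as in~\cite{Sriamorn}. Their corners are counted by the charging argument of the three-dimensional hypervolume sweep~\cite{Beume}.

\begin{lemma}[Curvature of the covered area]\label{lem:curv}
If $P\subseteq\Delta_2$ has at most $n$ points, then $s\mapsto v_P(s)+2ns^2$ is convex on $[0,\infty)$.
\end{lemma}

\begin{proof}
We may assume that $n=|P|$. List the points as $q^1,\dots,q^n\in\R^2$ in order of nondecreasing coordinate sum. Assign each $x$ with $r_P(x)<\infty$ to the first $i$ with $x\le q^i$. Then $r_P(x)=|u|$, where $u=q^i-x$ ranges over the staircase
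\[
C_i=[0,\infty)^2\setminus\bigcup_{j<i}\{u:u\ge(q^i-q^j)_+\}.
\]
Let $z_1,\dots,z_{l_i}$ be the distinct minimal vectors among the $(q^i-q^j)_+$, $j<i$, sorted by their first coordinate. For any $u$, the indices $a$ with $z_a\le u$ are consecutive. Writing $\vee$ for the coordinatewise maximum, we get
\[
2\lambda_2\{u\in C_i:|u|\le s\}
=s^2-\sum_{a=1}^{l_i}(s-|z_a|)_+^2+\sum_{a=1}^{l_i-1}(s-|z_a\vee z_{a+1}|)_+^2 .
\]
This function is continuously differentiable and piecewise quadratic, with second derivative at least $2(1-l_i)$.

At most two of the $z_a$ lie on the axes. Each remaining one equals $q^i-q^j$ for some $j<i$, where $q^j$ is strictly smaller than $q^i$ in both coordinates. Minimality of $z_a$ forces $q^j$ to be maximal among $q^1,\dots,q^{i-1}$ in the coordinatewise order of $\R^2$. It ceases to be maximal when $q^i$ is added, so each $j$ occurs in this way for at most one $i$. Hence $\sum_il_i\le3n$, and $v_P''\ge2(n-3n)=-4n$ outside a finite set.
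\end{proof}

\begin{corollary}[Planar coverage bound]\label{cor:planar}
For $d=2$, the function $\Phi(u)=\beta(\sqrt{6u})$ is a coverage bound.
\end{corollary}

\begin{proof}
Clearly $\Phi(u)\le u$, and $\Phi(u)=1$ for $u\ge3/2$. Given $\rho$, put $h=(3\rho)^{-1/2}$, so that $\Phi(\rho t^2/2)=\beta(t/h)$. For $t\le2h$ and for $t\ge3h$, the required bound follows from \eqref{eq:trivial}. On $[2h,3h]$ the function $\beta(t/h)+\rho t^2$ is affine, whereas $v_P(t/H)+2\rho|G_H|t^2/H^2$ is convex by Lemma~\ref{lem:curv}. Since $2|G_H|/H^2\to1$, the bounds at the two endpoints imply the bound between them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Proposition~\ref{prop:tile} and Theorem~\ref{thm:compare} give $\eff(I)\le243/256$ for every measure indicator. By \eqref{eq:moments}, $\kappa_2=e^3/8$, and the coverage bound of Corollary~\ref{cor:planar} satisfies
\[
\int_0^\infty\log u\,d\Phi(u)=2\,\E\log Y_L-\log6=5\log\frac32-3 .
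\]
Proposition~\ref{prop:lower} gives $\eff(I_*)\ge\frac18\bigl(\frac32\bigr)^5=\frac{243}{256}$.
\end{proof}

\myparagraph{The efficiency for magnitude itself}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $\gap(P)=\nu_{\Mag}(T)-\Mag(P)$, where $\nu_{\Mag}(T)=\frac52+\frac38+\frac1{48}$. The closed form in~\cite{Emmerich} is
\[
\Mag(G_H)=\frac52+\frac{3(H-1)}{8H}+\frac{(H-1)(H-2)}{48H^2},
\]
so $H\gap(G_H)\to7/16$. Fix $\rho>0$ and put $h=(3\rho)^{-1/2}$.

The gap of any set is at least one eighth of the volume that it leaves undominated in $T$. If $|P_H|\le\rho|G_H|$, then Corollary~\ref{cor:planar}, Fatou's lemma and \eqref{eq:moments} give
\[
\liminf_{H\to\infty}H\gap(P_H)\ge\frac1{16}\int_0^\infty(1-\beta(t/h))\,dt=\frac{5h}{48}.
\]

Conversely, let $\Lambda$ be a uniform translate of $h\Lambda_0$. By \eqref{eq:dom}, the set $\Delta_2\cap H^{-1}\Lambda$ leaves an expected volume of at most $5h/(6H)$ undominated. Choose a realization that does no worse. Add the $3M$ boundary points of $G_M$, where $M=\lceil H^{3/2}\rceil$. The shadow terms then contribute at most $3/(8M)$ to the gap. The resulting set has at most $(\rho+o(1))|G_H|$ points, and its gap is at most $(5h/48+o(1))/H$.

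The limiting efficiency is therefore determined by $5h/48=7/16$. This gives $h=21/5$ and $\rho=25/1323$.
\end{proof}

\begin{remark}
For hypervolume anchored at the origin, the same calculation reads $5h/6=1/2$ and gives $25/27$. In terms of efficiency, fine grids are thus $49$ times worse for magnitude than for hypervolume. The reason is that six sevenths of their magnitude gap come from the shadows, and $o(H^2)$ additional boundary points remove almost all of that part.
\end{remark}

\section{Higher dimensions}

Products of the planar pattern give a bound in every dimension. For large $d$, random patterns do better, and we show that they give the correct constant.

\myparagraph{Products of patterns}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first check that $Y\lelog Y'$ implies $Y+Z\lelog Y'+Z$ for every bounded $Z\ge0$ independent of both. Fix $z\ge0$ and $a>0$, and let $\varphi(t)=\log_+((t+z)/a)$. The function $t\varphi'(t)=\frac{t}{t+z}\1[t+z>a]$ is bounded and nondecreasing, and it tends to $0$ as $t\downarrow0$. If $\chi$ is its Stieltjes measure, then $\varphi(t)=\varphi(0)+\int\log_+(t/b)\,d\chi(b)$. Hence $\E\varphi(Y)\le\E\varphi(Y')$, and conditioning on $Z$ proves the claim.

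Now take the Cartesian product of $\lfloor d/2\rfloor$ independent copies of the pattern from Proposition~\ref{prop:tile}. If $d$ is odd, include an independent uniform translate of $\Z$ as a further factor. Densities multiply and depth variables add. Applying the claim to one factor at a time gives $Y\lelog X$, and Theorem~\ref{thm:compare} completes the proof.
\end{proof}

\myparagraph{Random patterns}

\begin{lemma}[The normalizing constant]\label{lem:kappa}
As $d\to\infty$, one has $\E\log X=\log\frac d2-\frac1{6d}+o(\frac1d)$. Consequently, $\kappa_d\sim e^{1/6}\sqrt{2\pi d}\,(2/e)^d$.
\end{lemma}

\begin{proof}
The variable $V=2X/d-1$ satisfies $\E V=0$, $\E V^2=1/(3d)$ and $\E|V|^3=O(d^{-3/2})$. Expand $\log(1+V)$ to second order on the event $|V|\le1/2$. The complementary event has exponentially small probability. Its contribution is negligible by the Cauchy--Schwarz inequality, since $2U_1/d\le1+V\le2$. Stirling's formula gives the second statement.
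\end{proof}

The next construction combines independent points with a much sparser covering, which is obtained by the random method of Rogers~\cite{Rogers}.

\begin{proposition}[Upper bound for large $d$]\label{prop:random}
Fix $\varepsilon>0$. For all large $d$, there is a pattern of density $(e^{\varepsilon-\gamma}+o(1))\kappa_d$ with $Y\lelog X$.
\end{proposition}

\begin{proof}
Put $\mu=\E\log X$. If $\Lambda$ is a union of $\lceil\rho d^d\rceil$ independent uniform cosets of $d\Z^d$, then for every $x$ and every $0\le t<d$,
\begin{equation}\label{eq:void}
\Pr(r_\Lambda(x)>t)=\Bigl(1-\frac{t^d}{d!\,d^d}\Bigr)^{\lceil\rho d^d\rceil}\le\exp(-\rho t^d/d!).
\end{equation}
First take $\rho=\kappa_d/d$ and $t_0=e^\mu d^{3/d}\sim d/2$. At $t=t_0$, the right side of \eqref{eq:void} is $e^{-d^2}$. The set $d^{-1}\Z^d$ has only $d^{2d}$ points modulo $d\Z^d$, so some realization $\Lambda_1$ satisfies $r_{\Lambda_1}\le t_0$ at all of them. Rounding coordinates upward shows that $r_{\Lambda_1}\le t_0+1<d$ everywhere.

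Next, let $\Lambda_2$ be the random set in \eqref{eq:void} with $\rho=e^{\varepsilon-\gamma}\kappa_d$. Our pattern is a uniform translate of $\Lambda_1\cup\Lambda_2$, and it has the stated density. Put
\[
W=d(\log Y-\mu),\qquad Z=d(\log X-\mu).
\]
We must show that $\E(W-z)_+\le\E(Z-z)_+$ for all real $z$.

The set $\Lambda_1$ ensures that $W\le z_0:=3\log d+d/t_0=O(\log d)$. The set $\Lambda_2$ ensures that $\Pr(W>z)\le\exp(-e^{z+\varepsilon-\gamma})$. Thus $W$ is stochastically at most $W_0=\log\zeta+\gamma-\varepsilon$, where $\zeta$ is a standard exponential variable. The law of $W_0$ does not depend on $d$, and $\E W_0=-\varepsilon$. Choose $M=M(\varepsilon)>0$ with $\E(-M-W_0)_+\le\varepsilon$. There are three ranges of $z$.

For $z\le-M$, we use $\E Z=0$ to obtain
\[
\E(W-z)_+\le-\varepsilon-z+\E(z-W_0)_+\le-z\le\E(Z-z)_+ .
\]
For $-M\le z\le z_0$, the left side is at most $M$, and the right side is at least $\E(Z-z_0)_+$. By the central limit theorem and Lemma~\ref{lem:kappa}, $Z/\sqrt d$ converges in law to a centered normal variable of variance $1/3$. Hence $\E(Z-z_0)_+\to\infty$, and the inequality holds for large $d$. For $z\ge z_0$, the left side vanishes.
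\end{proof}

\myparagraph{A matching coverage bound}

We use the inequality of Harris~\cite{Harris}: under a product measure on $\{0,1\}^m$, the probability of an intersection of increasing events is at least the product of their probabilities. We also use Hoeffding's bound~\cite{Hoeffding}, $\E e^{\lambda(\E S-S)}\le e^{\lambda^2m/8}$, for a binomial variable $S$ with $m$ trials.

\begin{proposition}[Coverage bound for large $d$]\label{prop:harris}
There are positive numbers $\varepsilon_d\to0$ such that, for all large $d$,
\[
\Phi_d(u)=\min\Bigl\{u,\ 1,\ \frac{1-e^{-(1+\varepsilon_d)u}+\varepsilon_du}{1-\varepsilon_d}\Bigr\}
\]
is a coverage bound.
\end{proposition}

\begin{proof}
Fix $\rho,t>0$, and let $P\subseteq\Delta_d$ satisfy $|P|\le\rho|G_H|$. The first two entries of the minimum come from \eqref{eq:trivial}. For the third, put
\[
u=\rho t^d/d!,\qquad \sigma=t\,m^{-7/4},\qquad \tau=t+\sigma\bigl(m/2+m^{2/3}\bigr).
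\]
Let $y=(x,\tau/H)$, where $x$ is uniform on $\Omega=\{x:x_i\ge-\tau/H,\ \sum_ix_i\le1\}$. The number $V_H=d!\,\lambda_d(\Omega)$ tends to $1$ as $H\to\infty$.

For $\xi\in\{0,1\}^m$, put $y(\xi)=y+\sigma\xi/H$, with the sum taken in the original coordinates of $\R^m$. This point has depth $(\tau-\sigma|\xi|)/H$. If a point of $P$ dominates $y(\xi)$, then it dominates $y$, which by itself forces $x\in\Omega$. Consequently, for fixed $\xi$ and each $q\in P$,
\begin{equation}\label{eq:shift}
\begin{aligned}
\Pr\nolimits_y\bigl(y(\xi)\le p\text{ for some }p\in P\bigr)&=v_P\bigl((\tau-\sigma|\xi|)/H\bigr)/V_H,\\
\Pr\nolimits_y\bigl(y(\xi)\le q\bigr)&=(\tau-\sigma|\xi|)_+^d/(H^dV_H).
\end{aligned}
\end{equation}

Now let $\xi$ and $\xi'$ be independent and uniform on $\{0,1\}^m$. For fixed $y$, put $\alpha_q=\Pr_\xi(y(\xi)\le q)$. The events $\{y(\xi)\not\le q\}$ are increasing in $\xi$. Harris's inequality and the estimate $0\le e^{-\alpha}-(1-\alpha)\le\alpha^2$ give
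\begin{equation}\label{eq:harris}
\Pr\nolimits_\xi\bigl(y(\xi)\not\le q\text{ for all }q\in P\bigr)\ge\prod_q(1-\alpha_q)\ge\exp\Bigl(-\sum_q\alpha_q\Bigr)-\sum_q\alpha_q^2 .
\end{equation}
Here $\alpha_q^2=\Pr_{\xi,\xi'}(y(\xi\vee\xi')\le q)$.

The variables $S=|\xi|$ and $S'=|\xi\vee\xi'|$ are binomial with means $m/2$ and $3m/4$. Put $\lambda=d\,m^{-7/4}$. From $(1+z)_+^d\le e^{dz}$ and Hoeffding's bound we obtain, as $d\to\infty$,
\begin{align*}
t^{-d}\,\E(\tau-\sigma S)_+^d&\le\exp\bigl(\lambda m^{2/3}+\lambda^2m/8\bigr)\to1,\\
t^{-d}\,\E(\tau-\sigma S')_+^d&\le\exp\bigl(\lambda m^{2/3}-\lambda m/4+\lambda^2m/8\bigr)\to0 .
\end{align*}
Also $\Pr(\tau-\sigma S<t)=\Pr(S>m/2+m^{2/3})\to0$. Choose positive $\varepsilon_d\to0$ such that these three quantities are at most $1+\varepsilon_d$, $\varepsilon_d$ and $\varepsilon_d$, respectively. The choice depends only on $d$.

Average \eqref{eq:harris} over $y$, using \eqref{eq:shift} and Jensen's inequality. Since $v_P$ is nondecreasing and $|P|(t/H)^d\le u+o(1)$, we get
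\[
(1-\varepsilon_d)\,v_P(t/H)\le1-e^{-(1+\varepsilon_d)u}+\varepsilon_du+o(1)
\]
as $H\to\infty$, uniformly in $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Proposition~\ref{prop:random} and Theorem~\ref{thm:compare} give $\sup_I\eff(I)\le(e^{-\gamma}+o(1))\kappa_d$. For the other direction, write
\[
\int_0^\infty\log u\,d\Phi_d(u)=\int_1^\infty(1-\Phi_d(u))\frac{du}u-\int_0^1\Phi_d(u)\frac{du}u .
\]
We have $\Phi_d(u)\to1-e^{-u}$ pointwise and $\Phi_d(u)\le u$. Apply Fatou's lemma to the first integral and dominated convergence to the second. The lower limit of the left side is then at least $\int_0^\infty e^{-u}\log u\,du=-\gamma$. Proposition~\ref{prop:lower} gives $\eff(I_*)\ge(e^{-\gamma}-o(1))\kappa_d$, and Lemma~\ref{lem:kappa} finishes the proof.
\end{proof}

\section{Scope and limitations of the bound}

Theorem~\ref{thm:main}(a) concerns infinitely many levels and is restricted to measure indicators. The following examples show that neither qualification can simply be dropped.

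\begin{example}[A measure that selects all dyadic grids]
Let $T_k=T\cap2^{-k}\Z^m$ for $k\ge0$, and choose positive weights with $c_k>\sum_{j>k}c_j|T_j|$. Put $\nu=\sum_kc_k\sum_{y\in T_k}\delta_y$. If $b\in T\setminus D(P)$, then a sufficiently fine dyadic rounding of $b$ downward also lies outside $D(P)$. The indicator of $\nu$ is therefore strictly Pareto compliant on $T$.

The grid $G_{2^k}$ dominates $T_0,\dots,T_k$. A subset of $\Delta_d$ that omits one of its points loses at least $c_k$ and gains less than $c_k$. Hence $\eff_{2^k}(I)=1$ for every $k$, so the lower limit in the definition of $\eff(I)$ cannot be replaced by an upper limit.
\end{example}

\begin{example}[Pareto compliance alone gives no bound]
Let $h(P)$ be the largest $H$ with $G_H\subseteq D(P)$, or zero if there is none. The indicator $\Mag(P)+\nu_{\Mag}(T)\,h(P)$ is strictly Pareto compliant on $T$. Every $G_H$ is its unique maximizer among the subsets of $\Delta_d$ of cardinality $|G_H|$. The obstruction therefore depends on evaluating the dominated set by a measure.
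\end{example}

The measure must also be fixed independently of $H$, so the theorem does not cover rules that move the reference point with the population size. The results are asymptotic in $H$ and do not give the efficiency of the coarse grids commonly used with many objectives. Finally, they concern global comparisons. They neither prove nor refute the conjecture in~\cite{Emmerich} about infinitesimal moves of a single point.

\section{Conclusion}

With three or more objectives, no fixed strictly Pareto-compliant measure of the dominated set makes all fine Das--Dennis grids optimal. For three objectives, reweighting can raise the asymptotic efficiency of the grids from $25/1323$, its value for magnitude, to exactly $243/256$. As the number of objectives grows, the best attainable efficiency decreases exponentially, and the indicator \eqref{eq:star} remains asymptotically extremal.

Two questions remain. The first is the exact value of $\sup_I\eff(I)$ for a fixed $m\ge4$, and whether $I_*$ attains it. The second is how dense the set of levels with optimal grids can be for a strictly Pareto-compliant measure indicator. We have shown that this set can be infinite and that its complement is always infinite.

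\end{document}
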